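# THE PRICE OF TUNING: COUNTING TRAINING RUNS IN JOINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameter tuning is usually paid for in training runs, and methods that train and tune simultaneously aim to pay for only one. We ask how many runs are necessary. We minimize a smooth function $f(x,y)$ of many weights $x$ and $d$ hyperparameters $y$, using exact gradients in $x$ and exact function values. Each training problem $f(\cdot,y)$ is strongly convex with condition number at most $\kappa$, so one run to accuracy $\epsilon$ takes about $\sqrt\kappa\log(1/\epsilon)$ steps. Our results are worst-case bounds for small $\epsilon$ and for $\kappa$ above an absolute constant.

For convex quadratics, tuning costs asymptotically exactly $d+1$ training runs. The lower bound holds for all randomized algorithms, even if they are given hyperparameter gradients. For jointly convex $f$, we show that $O(d\log(d+1))$ runs suffice, together with $O(d^2\log(1/\epsilon))$ function values. If only $\min_x f(x,y)$ is convex, deterministic algorithms need $\Theta(d\log(1/\epsilon))$ runs, and alternating between full training runs and cutting-plane steps is optimal.

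## 1 INTRODUCTION

The standard way to tune a model is to choose hyperparameters, train, and repeat. Since training dominates the cost, many methods try to share it between configurations. Population-based training copies weights between partially trained models (Jaderberg et al., 2017), and self-tuning networks learn how the weights respond to the hyperparameters (MacKay et al., 2019). How much can such sharing save?

The Joint Descent paper (Anonymous) proposed a clean model for this question. An iteration evaluates either $\nabla_x f(x,y)$ or $f(x,y)$. That paper gives a joint method with iteration complexity $d\sqrt{\bar\kappa}$ up to logarithms, and concludes that training comes essentially for free. Here $\bar\kappa$ is the condition number of $f$ in *all* variables, which does not measure the cost of training. For $f(x,y)=\frac14(x-y)^2+\delta y^2$, every training problem is perfectly conditioned, while $\bar\kappa\to\infty$ as $\delta\to0$. To count training runs, we need bounds in terms of the condition number $\kappa$ of training alone.

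The same problem is studied as min-min optimization. For jointly convex objectives, Gladin et al. (2021a) nest an accelerated method inside a cutting-plane method. This takes about $d\sqrt\kappa\log^2(1/\epsilon)$ gradients in the large block. Gladin et al. (2021b) develop nested methods with mixed oracles. Kovalev et al. (2022) separate the complexities of the two blocks under joint strong convexity. They also note that the known lower bound for the large block, $\sqrt\kappa\log(1/\epsilon)$, does not match the cutting-plane approach and may not be tight. Ostroukhov (2022) likewise points out the lack of lower bounds. For convex-concave saddle problems with a small block, Fomin & Gasnikov (2026) show that accurate inner solves can be avoided.

Linear algebra suggests that a product of $d$ and $\sqrt\kappa$ could be necessary. In classical upper bounds for conjugate gradients, each small outlying eigenvalue incurs its own multiple of $\sqrt\kappa$ iterations (Axelsson & Lindskog, 1986). Lower bounds for randomized algorithms are known for computing eigenspaces (Simchowitz et al., 2018) and for solving one linear system (Braverman et al., 2020; Dereziński et al., 2026). Our closest technical predecessor is the Wishart argument of Braverman et al., which gives a bound linear in the dimension at polynomially small accuracy. We need a bound in which every additional digit of accuracy is paid for $d+1$ times.

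### 1.1 Our setup

We solve

$$\min_{x\in\mathbb R^{n_x},\ y\in\mathbb R^d} f(x,y),$$

where each oracle call returns one of the following exactly:

1. The partial gradient $\nabla_x f(x,y)$.
2. The function value $f(x,y)$.

As in Joint Descent, training and tuning use the same objective. We count only oracle calls, and we take the worst case over $n_x$. Randomized algorithms must succeed with probability at least $1/2$. We call $g(y)=\min_x f(x,y)$ the *tuning curve*.

Our unit of cost is one training run,

$$T=\frac{\log(1/\epsilon)}{2\log(1/\rho)},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This is the leading term in the cost of Chebyshev iteration. For large $\kappa$ it is about $\frac14\sqrt\kappa\log(1/\epsilon)$.

### 1.2 Our contributions

**Theorem 1** (Informal version of Theorems 3, 4 and 5)**.** *Let $f$ be smooth, with training condition number at most $\kappa$. Fix $d\ge1$ and $\kappa\ge20$, and let $\epsilon\to0$.*

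1. *For convex quadratic $f$, the optimal number of calls is $(d+1+o(1))\,T$, with or without randomization.*
2. *For jointly convex $f$, it suffices to use $O(d\log(d+1))\,T$ gradients and $O(d^2\log(1/\epsilon))$ values.*
3. *If only the tuning curve is convex, the optimal number of calls for deterministic algorithms is $\Theta(d\log(1/\epsilon))\,T$.*

The first statement is our main result. In the worst case, each hyperparameter costs one additional full training run, however training and tuning are interleaved. To our knowledge, it is the first lower bound for convex min-min problems that multiplies the dimension of one block by the full accelerated complexity of the other.

The other two statements describe what joint methods can gain. Under joint convexity, sharing work makes the number of runs independent of the accuracy, whereas the nested bound grows with $\log(1/\epsilon)$. Without joint convexity, no deterministic method improves on alternation by more than a constant factor. For general jointly convex functions, we leave open a factor $\log(d+1)$ and the optimal number of function values.

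## 2 PRELIMINARIES

We write $z=(x,y)$ and $k=d+1$. Norms are Euclidean or operator norms. We let $z^*=(x^*,y^*)$ be a minimizer of $f$ and set $\operatorname{gap}(z)=f(z)-f(z^*)$. The goal is a point with gap at most $\epsilon$. The minimizer of $f(\cdot,y)$ is denoted by $x_y$.

**Definition 2.** *The class $\mathcal H(d,\kappa)$ consists of the functions $f$ such that $\nabla f$ is 1-Lipschitz, each $f(\cdot,y)$ is $1/\kappa$-strongly convex, the tuning curve is convex, and some minimizer satisfies $\|z^*\|\le1$. Its jointly convex members form $\mathcal F(d,\kappa)$. The quadratic members of $\mathcal F(d,\kappa)$ form $\mathcal Q(d,\kappa)$.*

The smoothness constant and the radius are normalized by rescaling. Algorithms know $n_x,d,\kappa,\epsilon$.

### 2.1 Training and tuning guarantees

Let $\phi$ be 1-smooth and $1/\kappa$-strongly convex, with minimizer $x_\phi$. If $\phi$ is quadratic, $t$ steps of Chebyshev iteration give $\|x_t-x_\phi\|\le2\rho^t\|x_0-x_\phi\|$.

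For general $\phi$, there is a method that uses $t$ gradients to reach $\|\nabla\phi(x_t)\|=O(\|x_0-x_\phi\|/t^2)$ (Kim & Fessler, 2021; Nesterov et al., 2021). With $t=O(\sqrt\kappa)$, this is at most $\|x_0-x_\phi\|/(2\kappa)$, which halves the distance to $x_\phi$. By restarting, $O(\sqrt\kappa\log(1/\xi))$ gradients give

$$\|\nabla\phi(x)\|\le \xi\,\|x_0-x_\phi\|/\kappa \qquad (0<\xi\le1/2).\tag{1}$$

For tuning we use two facts. Forward differences with step $t$ estimate $\nabla_y f$ from $k$ values, with error at most $t\sqrt d/2$. Also, each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960).

## 3 RATES UNDER JOINT CONVEXITY

### 3.1 Exact rates for quadratics

We begin with an informal calculation. For a quadratic, $x_y$ is affine in $y$. We can therefore train at $d+1$ configurations, interpolate, and tune the interpolated model. Could an adaptive method skip some of these runs?

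Let $W$ be the Hessian in $x$. Learning the affine map amounts to solving a linear system in $W$ with $k$ right-hand sides. We track the volume spanned by the $k$ residuals. For a suitable random $W$, one query can multiply the squared volume by no less than about $\rho^2$. After substantially fewer than $kT$ queries, some combination of the right-hand sides is therefore still unsolved.

This alone is not enough, because the algorithm needs only the combination corresponding to $y^*$. We hide the tuning curve below the uncertainty in that unsolved direction. We then show that the algorithm is unlikely to make the direction irrelevant to $y^*$.

**Theorem 3.** *Let $d\ge0$ and $\kappa\ge4$.*

*(a) For $0<\epsilon<1$, a deterministic algorithm solves $\mathcal Q(d,\kappa)$ to accuracy $\epsilon$ with $k\,(T+O(\sqrt\kappa\log(k\kappa)))$ gradients and $k(k+1)/2$ values.*

*(b) There is an absolute constant $C$ with the following property. If $0<\gamma\le1/2$ and $\epsilon\le(k\kappa/\gamma)^{-C/\gamma}$, every randomized algorithm for $\mathcal Q(d,\kappa)$ needs more than $(1-\gamma)kT$ calls. This holds in a dimension $n_x=O(k^2\kappa\gamma^{-2}\log(1/\epsilon))$, even if a call at $x$ returns the entire functions $f(x,\cdot)$ and $\nabla f(x,\cdot)$.*

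The case $d=0$ confirms that $T$ is the optimal cost of one run to leading order. Some restriction on $\epsilon$ is necessary in (b), since accelerated descent with full gradients takes $O(\epsilon^{-1/2})$ calls. The proof is in Appendix A.

### 3.2 Reusing trained models

For general convex $f$, the map $y\mapsto x_y$ is not affine. However, joint convexity forces it to be nearly affine on the set of good configurations. We maintain $k$ good models whose hyperparameters are well spread, and use their interpolant both to warm-start training and to correct the tuning gradient.

A *frame* is a list of $k$ points $z_i=(x_i,y_i)$ with affinely independent $y_i$. Let $\lambda_i(y)$ be the barycentric coordinates of $y$, and define

$$X(y)=\sum_i\lambda_i(y)x_i,\qquad Q=\{y:\max_i|\lambda_i(y)|\le4k\}.$$

Let $M$ be the linear part of $X$. We call the frame a *$\Delta$-frame* if every $z_i$ has gap at most $\Delta$ and $y^*\in Q$.

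To *probe* $y\in Q$, train $f(\cdot,y)$ from $X(y)$ using (1) with $\xi=1/(5000k^5)$. Return the resulting point $z$, its value, and an estimate $p$ of

$$\nabla_y f(z)+M^\top\nabla_x f(z).$$

The difference step is chosen so that the error in $p$ is at most $\Delta/(16k\operatorname{diam}Q)$. To *cut* a set $P$ after this probe is to intersect it with $\{y':\langle p,y'-y\rangle\le0\}$.

---

**Algorithm 1: One stage of Frame Descent**

**Input:** a $\Delta$-frame $(z_i)$, which is used for all probes in the stage.

1. **Search.** Set $P=Q$. Repeat $\lceil3d\log(40k^3)\rceil$ times: probe the centroid of $P$ and cut $P$, stopping early if $p=0$. Let $\hat z$ be the best point found.
2. **Shrink.** Set $z_i'=(1-\frac1{2k})\hat z+\frac1{2k}z_i$ and reset $P=Q$. Write $\lambda_i'$ for the barycentric coordinates of the current frame $(z_i')$.
3. **Spread.** While $|\lambda_i'(q)|>4k$ for some $i$ and some $q\in P$:
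   - Let $c$ be the centroid of $P$. Choose $y\in\{c,\ c+(q-c)/k\}$ with $|\lambda_i'(y)|\ge2$, and probe it to get $z$.
   - If $f(z)\le f(\hat z)+\Delta/(2k)$, replace $z_i'$ by $z$. Otherwise cut $P$.

**Return** $(z_i')$.

---

The last step combines shallow-cut rounding (Grötschel et al., 1988) with the exchange rule for barycentric spanners (Awerbuch & Kleinberg, 2004). Affine response maps also appear in MacKay et al. (2019). The centroid computations take place in dimension $d$ and use no oracle calls.

**Theorem 4.** *Let $d\ge1$, $\kappa\ge1$ and $0<\epsilon<1$. Start with $x_i=0$, $\{y_i\}=\{0,e_1,\dots,e_d\}$ and $\Delta=2$. Repeat Algorithm 1, dividing $\Delta$ by $k$ after each stage, until $\Delta\le\epsilon$. For every $f\in\mathcal F(d,\kappa)$, each point of the final frame has gap at most $\epsilon$. The method uses*

$$O\big(d\sqrt\kappa\,\log k\,\log(k/\epsilon)\big)\ \text{gradients}\quad\text{and}\quad O\big(d^2\log(k/\epsilon)\big)\ \text{values}.$$

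When $d\le\sqrt\kappa$, Theorem 3(b) shows that, in its range of parameters, the total is optimal up to $O(\log k)$. The number of values does not depend on $\kappa$. Thus the equal split between training and tuning steps used by Joint Descent is not needed for this rate. The proof is in Appendix B.

## 4 WHEN ALTERNATION IS OPTIMAL

Alternation does not require joint convexity. It works whenever training is well conditioned and the tuning curve is convex. Under these assumptions alone, nearby configurations can have nearly unrelated training problems. We can then conceal each small piece of the tuning curve behind its own training run.

**Theorem 5.** *Let $d\ge1$ and $\kappa\ge20$. There is $\epsilon_0(d,\kappa)>0$ such that, for $\epsilon\le\epsilon_0(d,\kappa)$, the deterministic complexity of $\mathcal H(d,\kappa)$ is*

$$\Theta\big(d\sqrt\kappa\log^2(1/\epsilon)\big),$$

*with absolute constants. The upper bound is attained by training from scratch at each step of a cutting-plane method. The lower bound also holds when calls return the value and the full gradient.*

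The hard instances here are much larger than those of Theorem 3, with $n_x$ up to $(1/\epsilon)^{O(d)}$. We do not prove this bound for randomized algorithms. The proof is in Appendix C.

## REFERENCES

Anonymous. Joint Descent: Training and tuning simultaneously. Manuscript under double-blind review.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.

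I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

E. Gladin, M. Alkousa, and A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584, 2021a.

E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021b.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

M. Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.

D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188, 2021.

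D. Kovalev, A. Gasnikov, and G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.

M. MacKay, P. Vicol, J. Lorraine, D. Duvenaud, and R. Grosse. Self-tuning networks. arXiv:1903.03088, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*, 36, 2021.

P. Ostroukhov. Tensor methods inside mixed oracle for min-min problems. arXiv:2202.10132, 2022.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A PROOF OF THEOREM 3

Auxiliary notation is local to each appendix.

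### A.1 The upper bound

Run $t=\lceil T+\log(12\kappa\sqrt k)/\log(1/\rho)\rceil$ Chebyshev steps from $x=0$ at each $y_i\in\{0,e_1,\dots,e_d\}$. Since $\|x_{y_i}\|\le\kappa\|\nabla_x f(0,y_i)\|\le2\kappa$, each result is within $4\kappa\rho^t$ of $x_{y_i}$.

Let $X$ be the affine interpolant of the results. The map $y\mapsto x_y$ is affine, and the barycentric coordinates of $y^*$ have $\ell_1$ norm at most $1+2\sqrt d\le3\sqrt k$. Hence $\|X(y^*)-x^*\|\le\rho^T=\sqrt\epsilon$, and $(X(y^*),y^*)$ has gap at most $\epsilon/2$.

The function $y\mapsto f(X(y),y)$ is a quadratic that is bounded below. Recover it from $k(k+1)/2$ values and minimize it exactly. This proves (a).

### A.2 The hard distribution

For (b), put $L=\log(1/\epsilon)$ and

$$\eta=\frac{\gamma}{200\sqrt\kappa},\quad N=\Big\lceil\frac{40k^2L}{\eta^2}\Big\rceil,\quad n=\lfloor(\rho-2\eta)^2N\rfloor,\quad \beta=(1+\rho)^2N,$$

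$$\lambda_-=\frac1{20k},\quad \lambda_+=20k^2,\quad \xi=\frac1{80k^{3/2}},\quad \tau=\frac\eta2,\quad \omega=\frac{\lambda_-}{2\kappa\lambda_+},\quad \delta=\frac{4\lambda_+^2\,\epsilon}{\tau^2\omega^2\lambda_-^3\xi^2}.$$

We take $n_x=n$. Suppose that an algorithm makes $K\le(1-\gamma)kT$ calls, and set $J=K+1$.

We have $\rho\ge1/3$ and $\log(1/\rho)\ge2/\sqrt\kappa$. Moreover $N\delta\le\epsilon L\,(k\kappa/\gamma)^{O(1)}$ and $L\le(8/\gamma)\epsilon^{-\gamma/8}$. For sufficiently large $C$, the hypothesis on $\epsilon$ therefore gives

$$\epsilon\le\delta,\quad N\delta\le\epsilon^{1-\gamma/4},\quad J\le(1-\gamma/2)kT,\quad J+k\le\eta N,\quad \max(4\kappa,120J)\le1/\epsilon.\tag{2}$$

Let $W=GG^\top/\beta$, where $G$ is an $n\times N$ matrix of independent standard Gaussians. Independently, draw a positive definite $k\times k$ matrix $H$ with density $p(H)=Z_k^{-1}e^{-\operatorname{tr}H}$, with respect to Lebesgue measure on its upper triangular entries. We use four properties of this law.

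- The multivariate gamma integral gives $Z_k=\pi^{k(k-1)/4}\prod_{j=1}^k\Gamma(\frac{j+1}2)\ge1$, so $p\le1$.
- Translating by $tI$ gives $\Pr(\lambda_{\min}(H)>t)=e^{-kt}$.
- By scaling, $\mathbb E\operatorname{tr}H=k(k+1)/2\le k^2$.
- By orthogonal invariance, the bottom unit eigenvector $u_{\min}$ is uniform up to sign and independent of the eigenvalues. In particular, $\Pr(|\langle e_k,u_{\min}\rangle|\le t)\le t\sqrt k$.

Let $E$ consist of the first $k$ columns of $I_n$. Set $\Sigma=E^\top W^{-1}E$, $B=\Sigma+\delta H$ and $\bar y=(y,\omega)\in\mathbb R^k$. Define

$$
\begin{aligned}
f(x,y)&=\tfrac12x^\top Wx-\tau x^\top E\bar y+\tfrac{\tau^2}2\bar y^\top B\bar y\\
&=\tfrac12\|W^{1/2}(x-\tau W^{-1}E\bar y)\|^2+\tfrac{\tau^2\delta}2\bar y^\top H\bar y.
\end{aligned}\tag{3}
$$

Call the instance *regular* if $\kappa^{-1}I\preceq W\preceq(1-\eta/2)I$ and $\lambda_-I\preceq H\preceq\lambda_+I$.

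The singular values of $G$ lie within $\sqrt n+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=\eta\sqrt N$ and using $\kappa=(1+\rho)^2/(1-\rho)^2$, the condition on $W$ fails with probability at most $1/20$. The same holds for each of the two conditions on $H$. So the instance is regular with probability at least $17/20$.

A regular instance belongs to $\mathcal Q(d,\kappa)$. It is convex by (3). Since $\delta\lambda_+\le N\delta\le1$, we have $\|B\|\le2\kappa$, so its Hessian has norm at most $\max(\|W\|,\tau^2\|B\|)+\tau\le1$. Its minimizer is given by

$$\bar y^*=\frac{\omega H^{-1}e_k}{e_k^\top H^{-1}e_k},\qquad x^*=\tau W^{-1}E\bar y^*,$$

and hence $\|z^*\|\le2\kappa\omega\lambda_+/\lambda_-=1$.

### A.3 Queries as Gaussian elimination

Fix the algorithm's random seed and give it $B$ for free. On irregular instances, extend its behavior arbitrarily within $K$ calls. By (3), a call at $x$ can be answered from $Wx$.

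Add one query at the output $\hat x$. Orthogonalize the queries, inserting a new direction whenever a query is redundant. We obtain adaptively chosen orthonormal vectors $v_1,\dots,v_J$ whose span contains $\hat x$.

With $V_j=[v_1,\dots,v_j]$ and $P_j=V_j(V_j^\top WV_j)^{-1}V_j^\top$, define

$$W_j=W-WP_jW,\qquad R_j=E-WP_jE.$$

The ranges of both matrices are orthogonal to $V_j$, and $R_j$ is known after $j$ queries. With $v=v_{j+1}$, block elimination gives

$$W_{j+1}=W_j-\frac{W_jvv^\top W_j}{v^\top W_jv},\qquad R_{j+1}=R_j-\frac{W_jvv^\top R_j}{v^\top W_jv},\qquad \Sigma=E^\top P_jE+R_j^\top W_j^+R_j.\tag{4}$$

For now, treat $B$ as a fixed parameter of the query rule, and draw $W$ from its unconditioned law. We call this the *reference experiment*. The next lemma is the adaptive Bartlett decomposition, as used by Braverman et al. (2020).

**Lemma 6.** *In the reference experiment, condition on the first $j$ answers. Then $\beta W_j$ is a standard Wishart matrix on $V_j^\perp$ with $N-j$ degrees of freedom. Furthermore,*

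$$\frac{W_jv}{v^\top W_jv}=v+\frac b{\sqrt a},$$

*where $a\sim\chi^2_{N-j}$ and $b$ is an independent standard Gaussian in $V_{j+1}^\perp$.*

*Proof.* Inductively, represent $\beta W_j$ as the Gram matrix of the rows of a Gaussian matrix, in a basis starting with $v$. Let $a$ be the squared length of the first row. The components of the other rows along that row form $b$. Their orthogonal components are independent of $(a,b)$, and their Gram matrix is $\beta W_{j+1}$. Finally, the new answer $Wv$ and the pair $(a,b)$ determine each other, because $W-W_j$ is already known. ∎

### A.4 The residual volume shrinks slowly

**Lemma 7.** *Under the hard distribution, $\Pr(\|R_J\|^2<N\delta\text{ and }\|B\|\le2\kappa)\le1/20$.*

*Proof.* First consider the reference experiment. Put $D_j=\det(R_j^\top R_j)$, so $D_0=1$. Suppose $D_j>0$. Choose an orthonormal basis $q_1,\dots,q_k$ of the range of $R_j$ with $q_2,\dots,q_k\perp v$. Write $q_1=v\cos\phi+q_0\sin\phi$, where $q_0\in V_{j+1}^\perp$ is a unit vector orthogonal to $q_2,\dots,q_k$.

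The linear map taking $R_j$ to $R_{j+1}$ in (4) fixes $q_2,\dots,q_k$. It sends $q_1$ to $q_0\sin\phi-b\cos\phi/\sqrt a$. Let $b'$ be the component of $b$ orthogonal to $q_2,\dots,q_k$. Then

$$\frac{D_{j+1}}{D_j}=\Big\|q_0\sin\phi-\frac{b'\cos\phi}{\sqrt a}\Big\|^2\ge\min\Big(1,\frac{\|b'\|^2}a\Big)-\frac{|\langle q_0,b\rangle|}{\sqrt a}.$$

Here $\|b'\|^2$ is chi-squared with $n-j-k\ge(\rho^2-5\eta)N$ degrees of freedom. By the standard chi-squared and Gaussian tail bounds, except with conditional probability $6e^{-\eta^2N/8}\le6\epsilon^{5k^2}$ we have

$$\|b'\|^2\ge(\rho^2-6\eta)N,\qquad N/2\le a\le(1+\eta)N,\qquad |\langle q_0,b\rangle|\le\eta\sqrt N.$$

On this event,

$$D_{j+1}/D_j\ge\rho^2-9\eta\ge\rho^2e^{-162\eta}\ge\rho^{2(1+\gamma/4)}.$$

Using (2) and $\rho^{2T}=\epsilon$, we conclude that, except with probability $6J\epsilon^{5k^2}$,

$$\|R_J\|^2\ge D_J^{1/k}\ge\epsilon^{1-\gamma/4}\ge N\delta.$$

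This holds for every fixed $B$. The true joint law of $(W,B)$ is

$$\Pr(dW)\ \delta^{-k(k+1)/2}\,p\big((B-\Sigma)/\delta\big)\,dB.\tag{5}$$

The set $\|B\|\le2\kappa$ has volume at most $(4\kappa)^{k(k+1)/2}$. Integrating the reference bound over this set gives at most

$$(4\kappa/\delta)^{k(k+1)/2}\cdot6J\epsilon^{5k^2}\le6J\epsilon^{3k^2}\le1/20.\qquad∎$$

### A.5 The unsolved direction matters

We now reveal all of $W$ except one scalar. Let $q$ be a top right unit singular vector of $R_J$, and write $R_Jq=\|R_J\|w$ with $w$ a unit vector orthogonal to $V_J$. Continue querying until $v_1,\dots,v_{n-1}$ span $w^\perp$. By (4), these additional queries leave $R_jq$ unchanged. Consequently,

$$R_{n-1}=w\theta^\top,\qquad \|\theta\|\ge\|R_J\|,\qquad W_{n-1}=r^{-1}ww^\top$$

for some $\theta\in\mathbb R^k$ and $r>0$.

Let $\mathcal T$ consist of $B$ and these $n-1$ answers. It determines $\theta$ and

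$$\Lambda=\|\theta\|^2/\delta,\qquad H_1=(B-E^\top P_{n-1}E)/\delta.$$

When $\Lambda>0$, put $u=\theta/\|\theta\|$. The last identity in (4) gives

$$H=H_1-r\Lambda uu^\top.\tag{6}$$

In particular $H_1\succ0$. Let $u_0$ be the unit vector in the direction of $H_1^{-1}u$. It is determined by $\mathcal T$, and by the Sherman–Morrison formula it is also parallel to $H^{-1}u$.

**Lemma 8.** *The event $\mathcal A=\{\Lambda\ge N,\ |\langle e_k,u_0\rangle|\le\xi\}$ has probability at most $1/20$.*

*Proof.* In the reference experiment, $\beta/r$ is independent of the answers and is chi-squared with $\nu=N-n+1$ degrees of freedom. By (5) and (6), the true conditional density of $r$ given $\mathcal T$ is proportional to

$$h(r)=r^{-\nu/2-1}e^{-\beta/(2r)}e^{\Lambda r},\qquad 0<r<r_0:=\frac1{\Lambda\,u^\top H_1^{-1}u}.$$

When $\Lambda\ge N$,

$$(\log h)'(r)=\Lambda+\frac\beta{2r^2}-\frac{\nu/2+1}r\ge\Lambda-\frac{(\nu/2+1)^2}{2\beta}\ge\Lambda-\frac N2\ge\frac\Lambda2.$$

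Thus $\int_0^{r_0}h\le2h(r_0)/\Lambda$. The variable $\sigma=\Lambda(r_0-r)$ therefore has a conditional density whose limit at $0$ is at least $1/2$.

Write $H=H_0+\sigma uu^\top$, where $H_0=H_1-r_0\Lambda uu^\top$. The matrix $H_0$ is determined by $\mathcal T$ and is positive semidefinite, with kernel spanned by $u_0$. Hence $\lambda_{\min}(H)\le\sigma$, and $u_{\min}\to\pm u_0$ as $\sigma\to0$. On $\mathcal A$, it follows that

$$\liminf_{t\downarrow0}\ t^{-1}\Pr\big(\lambda_{\min}(H)\le t,\ |\langle e_k,u_{\min}\rangle|\le2\xi\ \big|\ \mathcal T\big)\ge\tfrac12.$$

Without conditioning, the probability in this display is at most $kt\cdot2\xi\sqrt k$. Fatou's lemma gives $\Pr(\mathcal A)\le4k^{3/2}\xi=1/20$. ∎

To finish, suppose that the instance is regular, $\Lambda\ge N$, and $\mathcal A$ fails. The output $\hat x$ lies in the span of $V_{n-1}$. Minimizing (3) over $x$ in this span gives $\frac{\tau^2\delta}2\bar y^\top H_1\bar y$. Minimizing over $y$ then gives

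$$\operatorname{gap}(\hat x,\hat y)\ge\frac{\tau^2\delta\omega^2}2\left(\frac1{e_k^\top H_1^{-1}e_k}-\frac1{e_k^\top H^{-1}e_k}\right).$$

Since $W_{n-1}\preceq W\preceq I$, we have $r\Lambda\ge1$. By Sherman–Morrison, the expression in parentheses is at least

$$\frac{(e_k^\top H^{-1}u)^2}{(e_k^\top H^{-1}e_k)^2\,(1+u^\top H^{-1}u)}\ge\frac{\lambda_-^3}{2\lambda_+^2}\langle e_k,u_0\rangle^2>\frac{\lambda_-^3\xi^2}{2\lambda_+^2}.$$

The gap therefore exceeds $\epsilon$, by the choice of $\delta$.

By Lemmas 7 and 8, the probability that the instance is regular and the algorithm succeeds is at most $1/10$, for every seed. An algorithm that solves $\mathcal Q(d,\kappa)$ would make this probability at least $17/40$ on average over seeds. This contradiction proves (b). ∎

## B PROOF OF THEOREM 4

Fix a $\Delta$-frame, and let $S$ be the simplex with vertices $y_i$.

**Lemma 9.** *If $z=(x,y)$ with $y\in Q$, and $\Gamma\ge\max(\Delta,\operatorname{gap}(z))$, then $\|x-X(y)\|\le12k^2\sqrt{\kappa\Gamma}$.*

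*Proof.* Split $\lambda_i(y)$ into positive and negative parts, and put $s=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-\le4k^2$. The points

$$\frac1s\sum_i\lambda_i^+z_i\qquad\text{and}\qquad\frac1s\Big(z+\sum_i\lambda_i^-z_i\Big)$$

have gap at most $\Gamma$ by convexity. They have the same hyperparameters, and their weights differ by $(x-X(y))/s$. Strong convexity in $x$, applied at their midpoint, gives

$$0\le\Gamma-\frac{\|x-X(y)\|^2}{8\kappa s^2}.\qquad∎$$

Let $Y=\{y\in Q:g(y)-g(y^*)\le\Delta/(8k)\}$. It contains $y^*$ and $(1-\frac1{8k})y^*+\frac1{8k}S$. Also, $Q$ lies in the simplex $\{\lambda_i\ge-4k\text{ for all }i\}$, which is a copy of $S$ scaled by $1+4k^2$. Hence

$$\operatorname{vol}Q\le(5k^2)^d\operatorname{vol}S\le(40k^3)^d\operatorname{vol}Y.\tag{7}$$

**Lemma 10.** *If a probe at $y\in Q$ returns $z$ with $\operatorname{gap}(z)>\Delta/(4k)$, then $\langle p,y'-y\rangle<0$ for all $y'\in Y$.*

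*Proof.* Put $\Gamma=\max(\Delta,\operatorname{gap}(z))$. Applying Lemma 9 to $(x_y,y)$ and then (1) gives $\|\nabla_x f(z)\|\le12\xi k^2\sqrt{\Gamma/\kappa}$. For $z'=(x_{y'},y')$, write

$$x_{y'}-x=M(y'-y)+(x_{y'}-X(y'))-(x-X(y)).$$

Lemma 9 bounds the last two terms. By convexity and the accuracy of $p$,

$$f(z')\ge f(z)+\langle p,y'-y\rangle-288\xi k^4\Gamma-\frac\Delta{16k}\ge f(z)+\langle p,y'-y\rangle-\frac\Gamma{8k}.$$

Thus $\langle p,y'-y\rangle\le(\Delta+\Gamma)/(8k)-\operatorname{gap}(z)$. This is negative whether $\Gamma=\Delta$ or $\Gamma=\operatorname{gap}(z)$. ∎

We now analyze one stage.

*Search.* If every probe had gap above $\Delta/(4k)$, all cuts would be nontrivial and would retain $Y$. Each would multiply the volume of $P$ by at most $1-1/e$, contradicting (7). So $\operatorname{gap}(\hat z)\le\Delta/(4k)$.

*Shrink.* By convexity, each $z_i'$ has gap at most $\Delta/k$. The new simplex lies in $Q$ and has volume $(2k)^{-d}\operatorname{vol}S$.

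*Spread.* The required $y$ exists: if $|\lambda_i'(c)|<2$, then $|\lambda_i'(c+(q-c)/k)|>2$.

A replacement inserts a point with gap at most $\Delta/k$, and multiplies the volume of the new simplex by $|\lambda_i'(y)|\ge2$. The simplex stays inside $Q$, so (7) allows only $O(d\log k)$ replacements.

A cut occurs only when $\operatorname{gap}(z)>\Delta/(2k)$, so it is nontrivial and retains $Y$. The point $y$ is the centroid either of $P$ or of $(1-1/k)P+q/k\subset P$. The latter body has at least a $1/e$ fraction of the volume of $P$. Each cut therefore removes at least an $e^{-2}$ fraction of $P$, and (7) allows only $O(d\log k)$ cuts.

At termination $y^*\in P$, so $|\lambda_i'(y^*)|\le4k$ for all $i$. The output is thus a $\Delta/k$-frame, obtained with $O(d\log k)$ probes.

The initial points have gap at most 2 by smoothness, and $|\lambda_i(y^*)|\le1+\sqrt d$, so they form a 2-frame. Over $\lceil\log(2/\epsilon)/\log k\rceil$ stages there are $O(d\log(k/\epsilon))$ probes. Each uses $O(\sqrt\kappa\log k)$ gradients and $k$ values. ∎

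## C PROOF OF THEOREM 5

### C.1 The upper bound

Run the centroid method on $\{\|y\|\le2\}$, where $\|x_y\|\le3\kappa$. At each centroid, train from zero to distance $\epsilon/100$ from $x_y$, using $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients. Since $\nabla g(y)=\nabla_y f(x_y,y)$, another $k$ values estimate $\nabla g(y)$ to error $\epsilon/50$.

Smoothness gives $g(y')-g(y^*)\le\frac12\|y'-y^*\|^2$. Therefore, whenever $g(y)-g(y^*)>\epsilon/2$, the cut is nontrivial and retains the ball of radius $\sqrt\epsilon/2$ about $y^*$. By comparing volumes, some trained point among the first $O(d\log(1/\epsilon))$ has gap at most $\epsilon$. Return the best one. For small $\epsilon$, the total is $O(d\sqrt\kappa\log^2(1/\epsilon))$.

### C.2 A tuning curve revealed in small pieces

We use a version of the resisting oracle of Nemirovski & Yudin (1983). Write $|y|=\|y\|_\infty$. For an integer $R\ge1$, set

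$$h_r=16^{-r},\qquad \omega=h_R^2/(8d),\qquad b_0=0,\qquad b_{r+1}=b_r+h_r^2/2,\qquad c_0=0.$$

We process $dR$ points, called *requests*, in rounds $r=0,\dots,R-1$ of $d$ requests each. At the $j$th request $q$ of round $r$, choose a coordinate $i_{rj}$ that maximizes $|(q-c_r)_i|$ among those unused in this round. Let $s_{rj}\in\{\pm1\}$ be the sign of that entry. At the end of the round, define $c_{r+1}$ by $(c_{r+1}-c_r)_{i_{rj}}=-h_rs_{rj}$. Put

$$G_r(y)=\max\Big\{|y-c_r|-2h_r,\ \max_{j\le d}\big[s_{rj}(y-c_r)_{i_{rj}}-8\omega(j-1)\big]\Big\},$$

$$G(y)=\max\Big\{2|y|-4,\ \max_{r<R}\,[h_rG_r(y)-b_r]\Big\}.$$

Let $g_1$ and $g_0$ be the convolutions of $G$ and $2|y|-4$ with a symmetric smooth probability kernel, scaled to have support in $|y|\le\omega$.

**Lemma 11.** *Once a request $q$ is processed, $g_1$ is determined on $|y-q|\le3\omega$. For every continuation, $g_1(q)-\min g_1\ge h_R^2$.*

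*Proof.* Let $q$ be request $j$ of round $r$, and let $|y-q|\le4\omega$. The choice of coordinate and the offsets make affine piece $j$ dominate the later pieces of $G_r$ at $y$. Also $G_r(y)\ge-8\omega d\ge-h_r/16$.

For $r'>r$, we have $G_{r'}(y)\le|y-c_{r'}|\le G_r(y)+4h_r$. Hence

$$h_{r'}G_{r'}(y)-b_{r'}\le\frac{h_r}{16}G_r(y)-\frac{h_r^2}4-b_r\le h_rG_r(y)-b_r.$$

So later choices do not affect $G$ on this cube, which proves the first claim.

For the second, $G(q)\ge-b_r-h_r^2/16\ge-b_R+64h_R^2$. In every round, $G_r(c_{r+1})=-h_r$ and $|c_R-c_{r+1}|\le h_r/15$. Together with $|c_R|\le16/15$, this gives $G(c_R)\le-b_R$. Finally, $G\le g_1\le G+2\omega$. ∎

The function $g_1$ is convex and has a minimizer with $|y|\le2$. Since $G(y)=2|y|-4$ for $|y|\ge4$, the difference $\tilde g=g_1-g_0$ vanishes for $|y|\ge5$. It satisfies $|\tilde g|\le8$ everywhere.

### C.3 A training problem for each piece

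We use a Lipschitz version of the chain of Nesterov (2004). Let $\mu=3/\kappa$ and $\operatorname{hub}(t)=\frac12t^2-\frac12(|t|-1)_+^2$. For $\xi\in\mathbb R^m$, with $\xi_0=1$, define

$$\psi(\xi)=\frac1{16}\sum_{j=1}^m\operatorname{hub}(\xi_{j-1}-\xi_j).$$

This function is convex, $\frac14$-smooth and $\sqrt m$-Lipschitz. The stationarity equations show that $\frac\mu2\|\xi\|^2+\psi(\xi)$ is minimized at

$$\xi_j^*=\frac{\cosh((m-j+\frac12)t)}{\cosh((m+\frac12)t)},\qquad\text{where }\cosh t=1+8\mu.$$

In particular, $\xi_m^*\ge\zeta:=e^{-7m/\sqrt\kappa}$. Let $\Xi:\mathbb R\to[0,1]$ be a smooth step that equals 0 below $\zeta/4$ and 1 above $\zeta/2$, with first two derivatives $O(\zeta^{-2})$.

Take a finite family of smooth functions $\varphi_a\ge0$ on $\mathbb R^d$ with $\sum_a\varphi_a^2=1$. We require each to be supported either in a cube $|y-a|\le\omega$, which we call a *cell*, or in $|y|>5$. Tensor products of a one-dimensional partition, with spacing $\omega$ and two unbounded end pieces, give such a family. It has overlap $O_d(1)$ and first two derivatives $O_d(\omega^{-2})$.

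Give each index $a$ an $n_x\times m$ matrix $U_a$, with all columns of all these matrices orthonormal. Let $u_a$ be the last column of $U_a$. Let $\chi(x)\in[0,1]$ be a smooth radial cutoff that equals 1 for $\|x\|\le D$ and 0 for $\|x\|\ge2D$, with $j$th derivatives $O(D^{-j})$ for $j=1,2$. Define

$$F(x,y)=\frac\mu2\|x\|^2+\delta g_0(y)+\chi(x)\sum_a\varphi_a(y)^2\left[\psi\Big(\frac{U_a^\top x}{\varphi_a(y)}\Big)+\delta\,\tilde g(y)\,\Xi\Big(\frac{\langle u_a,x\rangle}{\varphi_a(y)}\Big)\right].$$

Terms with $\varphi_a(y)=0$ are zero. We take $D=C_1\kappa\sqrt m$ and $\delta=\zeta^2/(C_1\kappa)$, with $C_1$ a large absolute constant.

*Smoothness.* We have $s^2\operatorname{hub}(t/s)=\frac12t^2-\frac12(|t|-s)_+^2$, which has Lipschitz gradient on $s\ge0$. So does $s^2\Xi(t/s)$, with constant $O(\zeta^{-2})$. Because of the cutoff, $\nabla F$ is globally Lipschitz, with constant at most $C(d,\kappa)\,(m/(\zeta\omega))^{O(1)}$. The exponent is absolute.

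*Conditioning.* The sum of the chain terms has a block diagonal Hessian in $x$, between $0$ and $\frac14I$ almost everywhere. Differentiating $\chi$ adds a perturbation of norm $O(\sqrt m/D)\le1/\kappa$. The terms containing $\Xi$ add $O(\delta\zeta^{-2})\le1/\kappa$. The Hessian of $F(\cdot,y)$ thus lies between $\kappa^{-1}I$ and $\frac12I$.

*Tuning curve.* Near $x=\sum_a\varphi_a(y)U_a\xi^*$, the cutoff and every active factor $\Xi$ equal 1. This point is therefore stationary for $F(\cdot,y)$. Since $\sum_a\varphi_a^2=1$,

$$\min_xF(x,y)=\text{const}+\delta g_1(y).$$

*Normalization.* Set $f(x,y)=A^2F(x/A,4\sqrt d\,y)$. This preserves the Hessian bounds in $x$, while the other second derivatives carry a factor $A$ or $A^2$. So $f\in\mathcal H(d,\kappa)$ for some $A$ with

$$\log(1/A)=O(R+m/\sqrt\kappa+\log m)+O_{d,\kappa}(1).$$

### C.4 The adversary

We work in the coordinates of $F$. At a query $(x,y)$, consider each $a$ with $\varphi_a(y)>0$. Fix the next unassigned column of $U_a$, if there is one. Choose it orthogonal to all assigned columns and to all weights queried so far, including $x$. This is possible when $n_x$ is at least the number of queries plus the total number of columns.

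Whenever the last column of a cell $a$ is fixed, issue a request at $a$, unless an earlier request lies within $\ell_\infty$ distance $2\omega$. In either case, Lemma 11 determines $g_1$ on that cell.

These choices determine the value and full gradient of $F$ at the query. Indeed, suppose $j<m$ columns of $U_a$ were fixed before it. Then $U_a^\top x$ vanishes beyond coordinate $j$, so the gradient of its chain involves only the first $j+1$ columns. Its factor $\Xi$ vanishes near the query. If all $m$ columns were already fixed, $\tilde g$ is known on the support of $\varphi_a$. Terms with $\varphi_a(y)=0$ contribute nothing, since $\nabla\varphi_a(y)=0$ there as well.

Requested cells are disjoint, and each has received at least $m$ queries. An algorithm with fewer than $mdR$ calls therefore causes fewer than $dR$ requests. Issue one more request at its output $\hat y$. Complete the requests arbitrarily, and choose the remaining columns orthogonal to all queried weights. The resulting function agrees with all answers, and Lemma 11 gives

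$$\operatorname{gap}(\hat x,\hat y)\ge A^2\delta h_R^2=\exp\big(-O(R+m/\sqrt\kappa+\log m)-O_{d,\kappa}(1)\big).$$

Choose $R=\lfloor c\log(1/\epsilon)\rfloor$ and $m=\lfloor c\sqrt\kappa\log(1/\epsilon)\rfloor$, with $c$ a small absolute constant. For $\epsilon\le\epsilon_0(d,\kappa)$, the gap exceeds $\epsilon$. Hence $mdR=\Omega(d\sqrt\kappa\log^2(1/\epsilon))$ calls are necessary. ∎
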